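# On the Approximate Purification of Mixed Strategies in Games with Borel Payoffs: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with finitely many players, standard Borel action and signal spaces, and integrably bounded Borel payoffs. Call a mixed strategy faithfully purifiable if it has approximate purifications that obey any prescribed Borel constraint it obeys itself. We show that all mixed strategies of a player are faithfully purifiable under all conditionally atomless priors if and only if the payoff differences between any two of her pure strategies, indexed by the opponents' actions, contain no σ-independent sequence. This holds if the opponents' action sets are compact and payoffs are continuous in their actions. It also holds for semialgebraic payoffs, such as those of standard auctions. It can fail for bounded continuous payoffs on non-compact action sets. These results answer a question of Hosoya and Yu. Under a similar condition and a weakly conditionally atomless prior, every Nash equilibrium can be approximately purified. For compact action sets, it suffices that each player's payoff be continuous in her own action.

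**JEL codes**: C62, C65, C72.

**Keywords**: approximate purification, non-compact action set, discontinuous game, conditionally atomless, independent sequence.

## 1 Introduction

A player who observes a rich private signal may have no need to toss a coin, because she can let her action depend on fine details of what she sees. Purification theorems make this idea precise by replacing a mixed strategy with a pure one that has the same consequences.

Exact purification is demanding. The classical results use finite action sets and some independence of signals (Radner and Rosenthal (1982), Milgrom and Weber (1985)). Results for general action sets use saturated signal spaces (Khan and Zhang (2014), Greinecker and Podczeck (2015)), or private information that is suitably finer than its payoff-relevant part (He et al. (2021)).

Approximate purification asks much less of the prior. Aumann et al. (1983) proved that, with finite action sets, it is enough for a player's signal to be atomless given the signals of the others. Hosoya and Yu (2021) extended this to compact metric action sets and payoffs that are jointly continuous in actions. To our knowledge, theirs is the most general result for this class of priors. They left open whether compactness can be removed. Their continuity assumption also excludes auctions and price competition.

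We replace both assumptions with one combinatorial condition, which we call tameness. Roughly, it says that the opponents cannot use their actions to bet on infinitely many logically independent events about the player's signal. Theorem 1 shows that, for integrably bounded Borel payoffs, tameness is sufficient for approximate purification under every conditionally atomless prior. It is also necessary, once the purification must obey the constraints that the mixed strategy obeys. For tame payoffs as a class, the assumption on the prior cannot be weakened either (Proposition 2).

In particular, compactness of the player's own action set and continuity in her own action can both be dropped from the theorem of Hosoya and Yu. Their finite-range conclusion survives if her action set is Polish and the payoff is separately continuous in her action (Corollary 1). Compactness of the opponents' action sets cannot simply be deleted (Example 1), but it is not needed for semialgebraic payoffs, even discontinuous ones (Proposition 1).

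Theorem 2 gives the corresponding characterization for strategies that have densities with respect to a fixed measure. Theorem 3 purifies Nash equilibria under a weaker assumption on the prior and a variant of tameness.

Section 2 describes the model and defines tameness. Section 3 states the results. Section 4 relates them to earlier work, and Section 5 concludes. All proofs are in Section 6.

## 2 The Model

### 2.1 Basic Notation

The set of players is $N=\{1,\dots,n\}$, where $n\ge2$. Player $j$ has a nonempty standard Borel **action set** $K_j$ and an uncountable standard Borel **observation space** $X_j$. Put $\Omega=\prod_jX_j$. The **payoff function** $u:\prod_jK_j\times\Omega\to\mathbb R^m$ is Borel. We use the maximum norm on $\mathbb R^m$, and fix a Borel function $r:\Omega\to[0,\infty)$ with $\|u(\cdot,\omega)\|\le r(\omega)$. A **prior** is a probability $\mu$ on $\Omega$ under which $r$ is integrable.

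A **mixed strategy** of player $j$ is a Borel probability kernel $x_j\mapsto f_{j,x_j}$ from $X_j$ to $K_j$. A **pure strategy** is a Borel map from $X_j$ to $K_j$. The expected payoff of a profile is
$$U(f_1,\dots,f_n)=\iint u\,d(f_{1,x_1}\otimes\cdots\otimes f_{n,x_n})\,d\mu .$$

When player $i$ is fixed, we write
$$K=K_i,\qquad X=X_i,\qquad L=\prod_{j\ne i}K_j,\qquad Y=\prod_{j\ne i}X_j,$$
and $u=u(k,\ell,x,y)$. A pure strategy $f'$ of player $i$ is an **$\varepsilon$-purification** of her mixed strategy $f$ if $\|U(f,g)-U(f',g)\|<\varepsilon$ for every profile $g$ of the other players.

Let $\Gamma\subset X\times K$ be Borel, with sections $\Gamma_x$. A strategy $f$ **respects** $\Gamma$ if $f_x(\Gamma_x)=1$ for almost every $x$. For example, $\Gamma_x$ may be a budget set or the support of $f_x$. We call $f$ **faithfully purifiable** if, for every $\varepsilon>0$ and every $\Gamma$ that $f$ respects, some $\varepsilon$-purification of $f$ also respects $\Gamma$.

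### 2.2 Conditionally Atomless Priors

Let $\mu_Y$ be the marginal of $\mu$ on $Y$, and let $\mu_y$ be the conditional law of $x$ given $y$. Following Aumann et al. (1983), we call $\mu$ **conditionally atomless for player $i$** if $\mu_y$ is atomless for $\mu_Y$-almost every $y$. We call $\mu$ **weakly conditionally atomless for player $i$** if, for each $j\ne i$, the conditional law of $x_i$ given $x_j$ alone is almost surely atomless.

### 2.3 Tame Families and Tame Payoffs

A sequence $(h_q)$ of real functions on a set $Z$ is **σ-independent at levels $\alpha<\beta$** if, for every $J\subset\mathbb N$, some $z\in Z$ satisfies
$$h_q(z)\ge\beta\quad(q\in J),\qquad h_q(z)\le\alpha\quad(q\notin J).$$
A family of functions is **tame** if it contains no σ-independent sequence, at any levels.

**Definition.** The payoff $u$ is **tame for player $i$** if, for every $p\le m$, every $y\in Y$, and all pure strategies $a,a'$ of player $i$, the family
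$$\{\,x\mapsto u_p(a(x),\ell,x,y)-u_p(a'(x),\ell,x,y)\;:\;\ell\in L\,\}\tag{1}$$
is tame. It is **weakly tame for player $i$** if this holds for all constant $a,a'$.

Neither notion involves a prior or a topology. The next two lemmas connect them with measures. Say that a family of Borel functions on a standard Borel space $Z$ has **property (S)** if, for every finite Borel measure $\nu$ on $Z$, every sequence in the family has a subsequence that converges $\nu$-almost everywhere.

**Lemma 1.** *A tame, pointwise bounded family of Borel functions on a standard Borel space has property (S).*

**Lemma 2.** *Let $(h_q)$ be a sequence of Borel functions on a standard Borel space $Z$ that is σ-independent at levels $\alpha<\beta$. Suppose that $|h_q|\le R$ for a finite Borel function $R$. Then there is an atomless probability $\nu$ on $Z$ such that $R$ is $\nu$-essentially bounded and*
$$\sup_q\Big|\int\phi h_q\,d\nu\Big|\ge\frac{\beta-\alpha}2$$
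*for every Borel $\phi:Z\to\{-1,1\}$.*

Lemma 1 is essentially known; see Bourgain et al. (1978) and van Handel (2013). We include its short derivation from the dichotomy of Rosenthal (1974).

## 3 Results

### 3.1 First Result: a Characterization of Approximate Purification

Some condition has to take the place of compactness, as the following elementary example shows.

**Example 1.** Two players have independent uniform signals on $[0,1]$. Let $K_1=\{-1,1\}$ and $K_2=\mathbb N$. Let $(h_\ell)$ be dense in the unit ball of $C[0,1]$, with $h_1=0$, and put $u_2=-u_1=k\,h_\ell(x_1)$. This payoff is bounded and continuous.

A fair coin gives player 1 the payoff $0$ against every strategy, and together with $\ell=1$ it forms a Nash equilibrium. But $\sup_\ell U_2(f',\ell)=1$ for every pure $f'$, so the coin has no $\varepsilon$-purification for $\varepsilon<1$. A pure $\varepsilon$-Nash equilibrium would satisfy $1-\varepsilon\le U_2\le\varepsilon$, so none exists for $\varepsilon<1/2$.

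Our main result says that σ-independence is the only obstruction.

**Theorem 1.** *The following statements are equivalent.*

*(i) The payoff $u$ is tame for player $i$.*

*(ii) Under every prior that is conditionally atomless for player $i$, every mixed strategy of player $i$ is faithfully purifiable.*

*(iii) Under every such prior, for every bounded Borel $c:K\times X\to\mathbb R$ and every $\varepsilon>0$, every mixed strategy of player $i$ has an $\varepsilon$-purification in the game with the $\mathbb R^{m+1}$-valued payoff $(u,c)$.*

Call $f$ **dominated** if there is a probability $\kappa$ on $K$ with $f_x\ll\kappa$ for all $x$. (The word is meant in its statistical sense.) For such strategies, the exact condition is weaker and the conclusion is stronger.

**Theorem 2.** *The payoff $u$ is weakly tame for player $i$ if and only if, under every prior that is conditionally atomless for player $i$, every dominated mixed strategy $f$ of player $i$ is faithfully purifiable. In this case, the $\varepsilon$-purification $f'$ can also be required to satisfy*
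$$\int_Y\ \sup_{B\subset K\ \mathrm{Borel}}\Big|\int_X\big(1_B(f'(x))-f_x(B)\big)\,\mu_y(dx)\Big|\,d\mu_Y<\varepsilon.\tag{2}$$

The conditions are often easy to verify.

**Proposition 1.**

*(a) If $K_j$ is a compact metric space for each $j\ne i$ and $u$ is continuous in $\ell$, then $u$ is tame for player $i$.*

*(b) Suppose that each $K_j$ is a Borel subset of a Euclidean space and*
$$u(k_1,\dots,k_n,\omega)=w(k_1,\dots,k_n,V(\omega)),$$
*where $V:\Omega\to\mathbb R^d$ is Borel and $w$ is semialgebraic. Then $u$ is tame for every player.*

*(c) The payoff $u$ is weakly tame for player $i$ if $X\subset\mathbb R$ and each $u_p(k,\ell,\cdot,y)$ is monotone. The same holds if $X$ is a separable metric space and $\{u(k,\ell,\cdot,y):\ell\in L\}$ is equicontinuous for each $(k,y)$.*

Part (b) covers first-price, second-price and all-pay auctions with bounded bids, uniform tie-breaking, and arbitrary integrable interdependent valuations $V$. Part (c) requires nothing of the dependence on actions beyond the assumptions of subsection 2.1.

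The following special case contains Theorems 1 and 2 of Hosoya and Yu (2021).

**Corollary 1.** *Suppose that $K_j$ is a compact metric space for each $j\neq i$, that $u$ is continuous in $\ell$, and that $\mu$ is conditionally atomless for player $i$. Then every mixed strategy $f$ of player $i$ is faithfully purifiable. If, in addition, $K$ is Polish and $u$ is continuous in $k$ for each fixed $(\ell,\omega)$, then $f$ has an $\varepsilon$-purification with finite range for every $\varepsilon>0$.*

The assumption on the prior is also exact, for any number of players.

**Proposition 2.** *Suppose that $\mu$ is not conditionally atomless for player $i$. Then there is a bounded payoff that is tame for player $i$, with $K=\{-1,1\}$ and $L$ countable, for which the fair coin has no $\varepsilon$-purification when $\varepsilon$ is small.*

### 3.2 Second Result: the Purification of a Nash Equilibrium

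Let $m=n$, so that $u_j$ is the payoff of player $j$. For $\delta\ge0$, a profile $f$ is a **$\delta$-Nash equilibrium** if $U_j(g_j,f_{-j})\le U_j(f)+\delta$ for all $j$ and $g_j$.

We call $u$ **deviation-tame** if, for every $j$, every $x_j$, and all profiles $a_{-j},a'_{-j}$ of pure strategies of the other players, the family
$$\{\,x_{-j}\mapsto u_j(k_j,a_{-j}(x_{-j}),x_j,x_{-j})-u_j(k_j,a'_{-j}(x_{-j}),x_j,x_{-j})\;:\;k_j\in K_j\,\}$$
is tame.

**Theorem 3.** *Suppose that $u$ is deviation-tame and $\mu$ is weakly conditionally atomless for all players. Let $f$ be a $\delta$-Nash equilibrium and let $\varepsilon>0$. Then there is a pure profile $f'$ such that every profile $h$ with $h_j\in\{f_j,f_j'\}$ for all $j$ is a $(\delta+\varepsilon)$-Nash equilibrium and satisfies $\|U(h)-U(f)\|<\varepsilon$.*

**Corollary 2.** *Let $\mu$ be weakly conditionally atomless for all players. Suppose either that each $K_j$ is a compact metric space and each $u_j$ is continuous in $k_j$, or that $u$ is as in Proposition 1(b). Then the conclusion of Theorem 3 holds. In particular, pure $\varepsilon$-Nash equilibria exist for all $\varepsilon>0$ if and only if mixed ones do.*

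## 4 Discussion

Hosoya and Yu (2021) reduce the game to finitely many actions and then assign actions at random to the cells of a fine partition, as Aumann et al. (1983) did. No such reduction is possible here. Let $K=[0,1]$, let $L$ be the set of finite lists of points of $K$, and let $u=1$ if $k$ appears in $\ell$ and $u=0$ otherwise. This payoff is tame, because a sequence in (1) realizes only countably many patterns of values. The uniform strategy earns $0$ against every $\ell$, whereas a strategy that uses finitely many actions earns $1$ against some $\ell$.

We instead make random assignments at infinitely many scales, and extract an infinite sequence of coin tosses from the signal. The law of the signal given these tosses is, up to normalization, a multiplicative cascade in the sense of Kahane and Peyrière (1976) and Kahane (1987). We control it uniformly over a tame family by symmetrization, a standard device for empirical processes (Giné and Zinn (1984)). Shmerkin and Suomala (2018) obtain uniform results for related martingales under geometric regularity assumptions.

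Van Handel (2013) showed that a separable, uniformly bounded family on a standard Borel space is a universal Glivenko–Cantelli class exactly when it has no σ-independent sequence. As he notes, the indicators of finite sets show that separability is needed there. Our Lemma 3 does not need it, and this is why the necessary and the sufficient conditions in Theorem 1 coincide. The word "tame" is borrowed from a related notion in topological dynamics.

Hosoya and Yu also point out that the usual passage from payoff equivalence to distributional equivalence breaks down for infinite action sets. For dominated strategies, inequality (2) gives $\varepsilon$-distributional equivalence, even jointly with the opponents' signals.

The necessity part of Theorem 1 requires a qualification such as faithfulness in (ii) or the extra coordinate in (iii). If $K_1$ in Example 1 is enlarged to $[-1,1]$, the payoff is still not tame, but the mean of $f_x$ is an exact purification of $f$. It may use actions that $f$ never takes.

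Finally, tameness is strictly stronger than weak tameness. In Example 1, take $K_1=[0,1]\times\{-1,1\}$ and $u_2((z,s),\ell)=s\,h_\ell(z)$. This payoff does not depend on signals, so it is weakly tame. But the strategy that plays $(x,1)$ and $(x,-1)$ with equal probabilities is not faithfully purifiable.

## 5 Conclusion

For integrably bounded Borel payoffs, faithful approximate purification is possible under all conditionally atomless priors exactly when the payoff is tame. Compactness and continuity in the opponents' actions are one source of tameness, and semialgebraic structure is another.

The characterization quantifies over priors. A payoff that is not tame may still allow purification under a particular prior, and we do not classify such pairs. We also do not claim that deviation-tameness is necessary in Theorem 3.

## 6 Proofs

Let $C=\{-1,1\}^{\mathbb N}$, with the fair-coin measure $\lambda$. Write $x|b$ for the first $b$ coordinates of $x\in C$. By the Borel isomorphism theorem, we identify each $X_j$ with $C$ whenever its topology and order play no role. We use three standard facts.

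- A supremum of a jointly Borel function over a standard Borel parameter is universally measurable (Kechris (1995), Theorem 21.10). Integrals of such suprema refer to completed measures.
- A Borel subset of a product of standard Borel spaces has a universally measurable selection over its projection (the Jankov–von Neumann theorem; Kechris (1995), Theorem 18.1).
- Every mixed strategy $f$ has a **representation**, that is, a Borel map $a:X\times C\to K$ such that $a(x,\cdot)$ has law $f_x$ under $\lambda$ for each $x$ (Kallenberg (2002), Lemma 3.22). This view of mixed strategies goes back to Aumann (1964).

### 6.1 Proof of Lemma 1

Rosenthal's dichotomy says the following. A uniformly bounded sequence of real functions on a set has either a pointwise convergent subsequence, or a subsequence and levels $\alpha<\beta$ for which every finite pattern of the inequalities "$\ge\beta$" and "$\le\alpha$" is realized at some point.

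Fix a sequence $(h_q)$ in the family, a finite measure $\nu$, and a Polish topology that generates the Borel sets. By Lusin's theorem, there are compact sets $Z_1,Z_2,\dots$ whose union has full measure, on each of which all $h_q$ are continuous and $\sup_q|h_q|$ is bounded.

If the second alternative occurred on some $Z_s$, compactness would realize every infinite pattern, contrary to tameness. Hence every subsequence has a further subsequence that converges pointwise on $Z_s$. A diagonal subsequence converges on $\bigcup_sZ_s$. ∎

### 6.2 Proof of Lemma 2

Enumerate the clopen subsets of $C$ as $A_1,A_2,\dots$. By σ-independence and measurable selection, there is a $\lambda$-measurable $\xi:C\to Z$ such that $h_q(\xi(t))\ge\beta$ if $t\in A_q$ and $h_q(\xi(t))\le\alpha$ otherwise. Since clopen sets separate points, $\xi$ is injective.

Choose $\bar R$ such that $E=\{R\circ\xi\le\bar R\}$ has positive measure. Let $\nu$ be the image of $\lambda(\cdot\mid E)$ under $\xi$. It is atomless, and $R\le\bar R$ holds $\nu$-almost everywhere.

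Given $\phi$ and $\eta>0$, choose $A_q$ that differs from $\{\phi\circ\xi=1\}$ by a set of $\lambda(\cdot\mid E)$-measure $\eta'<\eta$. Let $A_{q'}$ be its complement. Outside the exceptional set, $\phi\,(h_q-h_{q'})\ge\beta-\alpha$ at $\xi(t)$. Therefore
$$\int\phi h_q\,d\nu-\int\phi h_{q'}\,d\nu\ge(1-\eta')(\beta-\alpha)-2\bar R\eta'.$$
Letting $\eta\to0$ proves the lemma. ∎

### 6.3 A Lemma on Extracting Coin Tosses

Fix positive integers $b_1<b_2<\cdots$. Let $\theta=(\theta_s)_{s\ge1}$, where $\theta_s:\{-1,1\}^{b_s}\to\{-1,1\}$ and all values of all the $\theta_s$ are independent fair signs. For $x,x'\in C$ and $M\ge0$, define
$$e_s(x)=\theta_s(x|b_s),\qquad \varphi^M_\theta(x)=(e_{M+1}(x),e_{M+2}(x),\dots)\in C,$$
$$\tau(x,x')=\#\{s:x|b_s=x'|b_s\}.$$
For each fixed $x$, the random point $\varphi^M_\theta(x)$ has law $\lambda$. The symbol $\mathbb E$ denotes expectation over $\theta$ and any auxiliary randomness.

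**Lemma 3.** *Let $Z$ be a finite power of $C$, with first coordinate $z_1$. Let $\rho$ be a probability on $Z$ such that*
$$\iint2^{\tau(z_1,z_1')}\rho(dz)\rho(dz')<\infty.\tag{3}$$
*Let $L$ be standard Borel, and let $v:C\times L\times Z\to\mathbb R$ be Borel, with $|v(t,\ell,z)|\le R(z)$ for a $\rho$-integrable Borel function $R$. Suppose that $\mathcal F_t=\{v(t,\ell,\cdot):\ell\in L\}$ has property (S) for every $t$. Put*
$$\operatorname{Err}_M(\theta)=\sup_{\ell}\Big|\int v(\varphi^M_\theta(z_1),\ell,z)\,\rho(dz)-\iint v(t,\ell,z)\,\lambda(dt)\rho(dz)\Big|.$$
*Then $\mathbb E\operatorname{Err}_M\to0$ as $M\to\infty$.*

**Proof.** Multiplying $v$ by $1_{\{R\le\bar R\}}$ preserves (S) and changes $\operatorname{Err}_M$ by at most $2\int_{\{R>\bar R\}}R\,d\rho$. After this truncation and a rescaling, we may assume that $|v|\le1$. The proof has five steps. Put
$$W_{M,q}(z)=\prod_{s=M+1}^{M+q}\big(1+e_s(z_1)\big),\qquad\rho_\theta^{M,q}=W_{M,q}\,\rho .$$

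**Step 1.** *There is a random finite measure $\rho^M_\theta$, depending only on $(\theta_s)_{s>M}$, such that $\rho^{M,q}(B)\to\rho^M(B)$ almost surely and in $L^2$ for every clopen $B$. Moreover, $\mathbb E\rho^M=\rho$, and $\rho^0=W_{0,M}\,\rho^M$ almost surely.*

**Proof of Step 1.** The factors of $W_{M,q}(z)$ are independent and have mean one. The mean of $(1+e_s(z_1))(1+e_s(z_1'))$ is $2$ if $z_1|b_s=z_1'|b_s$, and $1$ otherwise. Hence
$$\mathbb E\,W_{M,q}(z)W_{M,q}(z')\le2^{\tau(z_1,z_1')}.\tag{4}$$
By (3), $\rho^{M,q}(B)$ is an $L^2$-bounded martingale in $q$, so it converges almost surely and in $L^2$.

There are only countably many clopen sets. On the event that all these limits exist and are finite, they define a finitely additive function on the clopen algebra. By compactness, it extends uniquely to a finite Borel measure $\rho^M$. Put $\rho^M=0$ off this event.

The identity $\mathbb E\rho^M(B)=\rho(B)$ holds for clopen sets, and hence for Borel sets. The last claim holds because $W_{0,M+q}=W_{0,M}W_{M,q}$ and $W_{0,M}$ is locally constant. ∎

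**Step 2.** *Let $\Delta_s=\{(z,z'):z_1|b_s=z_1'|b_s\}$. Almost surely, $(\rho^0\otimes\rho^0)(\Delta_s)\to0$ as $s\to\infty$.*

**Proof of Step 2.** The set $\Delta_s$ is a finite disjoint union of clopen rectangles. By Step 1 and (4),
$$\mathbb E(\rho^0\otimes\rho^0)(\Delta_s)\le\iint_{\Delta_s}2^{\tau(z_1,z_1')}\rho(dz)\rho(dz').$$
The sets $\Delta_s$ decrease to $\{\tau=\infty\}$, which is $\rho\otimes\rho$-null by (3). So the right side tends to zero. The claim follows because $(\rho^0\otimes\rho^0)(\Delta_s)$ decreases in $s$. ∎

For a finite signed measure $\nu$ on $Z$, write $\|\nu\|_t=\sup_{h\in\mathcal F_t}|\int h\,d\nu|$.

**Step 3.** *For every $t$, $\mathbb E\|\rho^M-\rho\|_t\to0$ as $M\to\infty$.*

**Proof of Step 3.** Let $M\ge1$, and partition $Z$ into finitely many clopen cells according to the word $z_1|b_M$. Up to a null event, the restriction of $\rho^M$ to a cell depends only on the values of $\theta_s$, $s>M$, at words that extend the word of that cell. The restrictions to different cells are therefore independent.

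Let $\tilde\rho^M$ be an independent copy of $\rho^M$. Let $\sigma_M:Z\to\{-1,1\}$ take a new independent fair sign on each cell. The restrictions of $\rho^M-\tilde\rho^M$ to the cells are independent and symmetric, so multiplication by $\sigma_M$ preserves the law of this signed measure. Since $\mathbb E\tilde\rho^M=\rho$, Jensen's inequality gives
$$\mathbb E\|\rho^M-\rho\|_t\le\mathbb E\|\rho^M-\tilde\rho^M\|_t=\mathbb E\|\sigma_M(\rho^M-\tilde\rho^M)\|_t\le2\,\mathbb E\|\sigma_M\rho^M\|_t .$$
The function $W_{0,M}$ is independent of $(\sigma_M,\rho^M)$ and has mean one at every point. Jensen's inequality and Step 1 now give
$$\mathbb E\|\sigma_M\rho^M\|_t\le\mathbb E\|\sigma_MW_{0,M}\rho^M\|_t=\mathbb E\|\sigma_M\rho^0\|_t .$$

The measure $\rho^0$ does not depend on $M$, so we can apply (S) to it. Fix $\theta$ for which the conclusion of Step 2 holds, and put $\nu=\rho^0_\theta$. By (S) and $|v|\le1$, the family $\mathcal F_t$ is totally bounded in $L^1(\nu)$. Let $h_1,\dots,h_J\in\mathcal F_t$ be an $\eta$-net. Averaging over $\sigma_M$ alone, and summing over the cells $Q$, we have
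$$\mathbb E_\sigma\Big(\int\sigma_Mh_j\,d\nu\Big)^2=\sum_Q\Big(\int_Qh_j\,d\nu\Big)^2\le\sum_Q\nu(Q)^2=(\nu\otimes\nu)(\Delta_M).$$
Consequently,
$$\mathbb E_\sigma\|\sigma_M\nu\|_t\le\eta+J\sqrt{(\nu\otimes\nu)(\Delta_M)}.$$
Since $\eta$ is arbitrary, $\mathbb E_\sigma\|\sigma_M\rho^0_\theta\|_t\to0$ for almost every $\theta$. This quantity is at most $\rho^0_\theta(Z)$, which is integrable. The claim follows by dominated convergence. ∎

For fixed $M$ and $t\in C$, let $t*\theta$ be obtained from $\theta$ by multiplying $\theta_{M+s}$ by $t_s$ for each $s\ge1$. For every $t$, it has the same law as $\theta$.

**Step 4.** *For almost every $\theta$, the following holds for all bounded Borel $G:C\times Z\to\mathbb R$:*
$$\int G(\varphi^M_\theta(z_1),z)\,\rho(dz)=\iint G(t,z)\,\rho^M_{t*\theta}(dz)\,\lambda(dt).$$

**Proof of Step 4.** The density of $\rho^{M,q}_{t*\theta}$ with respect to $\rho$ equals $2^q$ if $\varphi^M_\theta(z_1)|q=t|q$, and $0$ otherwise. Let $A\subset C$ and $B\subset Z$ be clopen. Once $q$ is so large that $A$ depends only on the first $q$ coordinates,
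$$\int_A\rho^{M,q}_{t*\theta}(B)\,\lambda(dt)=\rho\{z\in B:\varphi^M_\theta(z_1)\in A\}.$$
Moreover,
$$\mathbb E\int\big|\rho^{M,q}_{t*\theta}(B)-\rho^M_{t*\theta}(B)\big|\,\lambda(dt)=\mathbb E\big|\rho^{M,q}(B)-\rho^M(B)\big|\to0 .$$
So, almost surely, the claimed identity holds for all of the countably many functions $G=1_{A\times B}$. Two finite measures that agree on clopen rectangles are equal. ∎

**Step 5.** *The conclusion of the lemma holds.*

**Proof of Step 5.** The null set in Step 4 does not depend on $G$. We may therefore take $G=v(\cdot,\ell,\cdot)$ for all $\ell$ at once, which gives
$$\operatorname{Err}_M(\theta)\le\int\|\rho^M_{t*\theta}-\rho\|_t\,\lambda(dt)$$
almost surely. Hence $\mathbb E\operatorname{Err}_M\le\int\mathbb E\|\rho^M-\rho\|_t\,\lambda(dt)$. The integrand is at most $2$ and tends to zero by Step 3. This proves Lemma 3. ∎

### 6.4 Proof of Theorem 1

For strategies $f,f'$ of player $i$, define
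$$D(f,f')=\int_Y\sup_{\ell}\Big\|\int_X\int_Ku(k,\ell,x,y)\,(f_x-f_x')(dk)\,\mu_y(dx)\Big\|\,d\mu_Y .$$
This is a pseudometric. By Fubini's theorem, $\|U(f,g)-U(f',g)\|\le D(f,f')$ for every $g$.

**Step 1.** *If $\mu$ is conditionally atomless for player $i$, then $(b_s)$ can be chosen so that $\rho=\mu_y$ satisfies (3) for almost every $y$.*

**Proof of Step 1.** If $\mu_y$ is atomless, the diagonal is $\mu_y\otimes\mu_y$-null. By dominated convergence, any sufficiently large $b_s$ satisfies
$$\int(\mu_y\otimes\mu_y)(\Delta_s)\,d\mu_Y\le4^{-s}.$$
Since $2^\tau\le1+\sum_s2^s1_{\Delta_s}$, the left side of (3) then has $\mu_Y$-integral at most $2$. ∎

**Step 2.** *Suppose that $u$ is tame and $\mu$ is conditionally atomless for player $i$. If $f$ respects $\Gamma$ and $\varepsilon>0$, then some pure $f'$ respects $\Gamma$ and satisfies $D(f,f')<\varepsilon$.*

**Proof of Step 2.** Let $a$ be a representation of $f$, and define the pure strategy
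$$f^M_\theta(x)=a(x,\varphi^M_\theta(x)).$$
For each $x$, the random action $f^M_\theta(x)$ has law $f_x$. By Fubini's theorem, $f^M_\theta$ respects $\Gamma$ for almost every $\theta$.

Fix $t_0\in C$ and $p\le m$. For almost every $y$, the measure $\rho=\mu_y$ satisfies (3) and $R=2r(\cdot,y)$ is $\rho$-integrable. For such $y$, put
$$v(t,\ell,x)=u_p(a(x,t),\ell,x,y)-u_p(a(x,t_0),\ell,x,y).$$
Both $a(\cdot,t)$ and $a(\cdot,t_0)$ are pure strategies. By tameness and Lemma 1, each $\mathcal F_t$ has (S), so Lemma 3 applies with $Z=X$.

The term containing $t_0$ cancels in $\operatorname{Err}_M$. Thus the integrand of $D(f,f^M_\theta)$ at $y$ is the maximum over $p$ of these errors. Each error is at most $4\int r(x,y)\,\mu_y(dx)$, which is $\mu_Y$-integrable. By dominated convergence, $\mathbb E\,D(f,f^M_\theta)\to0$. Take $M$ large and choose a suitable $\theta$. ∎

Step 2 shows that (i) implies (ii). It also shows that (i) implies (iii), because $(u,c)$ is tame: for the new coordinate, the family (1) has only one member.

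**Step 3.** *If (i) fails, then (ii) and (iii) both fail.*

**Proof of Step 3.** Choose $p,y,a,a'$ and $(\ell_q)$ such that the functions
$$h_q(x)=u_p(a(x),\ell_q,x,y)-u_p(a'(x),\ell_q,x,y)$$
are σ-independent at levels $\alpha<\beta$. Lemma 2 with $R=2r(\cdot,y)$ gives a measure $\nu$ and an essential bound $\bar R$ for $R$. Then $\mu=\nu\otimes\delta_y$ is a prior, and it is conditionally atomless for player $i$. Put
$$f_x=\tfrac12\delta_{a(x)}+\tfrac12\delta_{a'(x)},\qquad\Gamma_x=\{a(x),a'(x)\}.$$

Let $f'$ be any pure strategy. Put $\phi(x)=1$ if $f'(x)=a(x)$, and $\phi(x)=-1$ otherwise. When $f'(x)\in\Gamma_x$,
$$u_p(f'(x),\ell_q,x,y)-\int u_p(k,\ell_q,x,y)\,f_x(dk)=\tfrac12\phi(x)h_q(x).$$
At almost every other $x$, the two sides differ by at most $2\bar R$. Hence
$$\sup_q|U_p(f',\ell_q)-U_p(f,\ell_q)|\ge\frac{\beta-\alpha}4-2\bar R\,\nu\{x:f'(x)\notin\Gamma_x\}.\tag{5}$$
If $f'$ respects $\Gamma$, the last term vanishes, so (ii) fails.

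Now let $c(k,x)=1_\Gamma(x,k)$. An $\varepsilon$-purification for $(u,c)$ satisfies $\nu\{x:f'(x)\notin\Gamma_x\}<\varepsilon$. Then (5) forces $(1+2\bar R)\varepsilon\ge(\beta-\alpha)/4$, so (iii) fails. This proves Theorem 1. ∎

### 6.5 Proof of Theorem 2

If $u$ is not weakly tame, Step 3 of subsection 6.4 applies with constant $a,a'$. The strategy $f$ constructed there is then dominated. This proves necessity.

Conversely, let $u$ be weakly tame and let $f$ be dominated by $\kappa$. Since $K$ is standard Borel, $f_x(dk)=\psi(x,k)\kappa(dk)$ for a finite, jointly Borel $\psi$. We first use rejection sampling to build a representation $a$ such that each $a(\cdot,t)$ has countable range.

For $s\ge1$, put $\psi_s=\psi1_{\{s-1<\psi\le s\}}$ and $c_s(x)=\int\psi_s(x,k)\,\kappa(dk)$. Then $\sum_sc_s(x)=1$. On $(C,\lambda)$, take independent Borel random variables $\zeta_0,\zeta_1,\dots$, uniform on $[0,1]$, and $k_1,k_2,\dots$, with law $\kappa$. Use $\zeta_0$ to select $s$ with probability $c_s(x)$. Let $a(x,t)$ be the first $k_q(t)$ such that
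$$s\,\zeta_q(t)<\psi_s(x,k_q(t)),$$
and put $a(x,t)=k_1(t)$ on the null event where this rule is undefined. Given $s$, the selected action has density $\psi_s(x,\cdot)/c_s(x)$. Hence $a$ represents $f$, and $a(\cdot,t)$ takes values in $\{k_q(t):q\ge1\}$.

Fix $k^*\in K$, and repeat Step 2 of subsection 6.4 with
$$v(t,\ell,x)=u_p(a(x,t),\ell,x,y)-u_p(k^*,\ell,x,y).$$
For each $q$, the family $\{u_p(k_q(t),\ell,\cdot,y)-u_p(k^*,\ell,\cdot,y):\ell\in L\}$ has (S), by weak tameness and Lemma 1. A diagonal argument over $q$ shows that $\mathcal F_t$ has (S). Therefore $\mathbb E\,D(f,f^M_\theta)\to0$.

Next, let $\{B_1,B_2,\dots\}$ be a countable algebra that generates the Borel sets of $K$. The supremum in (2) can be restricted to this algebra. Apply Lemma 3 with index set $\mathbb N$ and $v(t,j,x)=1_{B_j}(a(x,t))$. Property (S) again follows by a diagonal argument, because $a(\cdot,t)$ has countable range. So the expectation of the left side of (2), for $f'=f^M_\theta$, tends to zero.

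For large $M$, the sum of the two errors has expectation less than $\varepsilon$. Since $f^M_\theta$ respects $\Gamma$ almost surely, a suitable $\theta$ exists. ∎

### 6.6 Proofs of Propositions 1–2 and Corollary 1

**Proof of Proposition 1.** A σ-independent sequence has no pointwise convergent subsequence. In case (a), every sequence $(\ell_q)$ has a convergent subsequence, along which the functions in (1) converge pointwise.

In case (c), Helly's selection theorem or the Arzelà–Ascoli argument gives a subsequence along which both $u_p(k,\ell_q,\cdot,y)$ and $u_p(k',\ell_q,\cdot,y)$ converge pointwise. The limits are finite because of the bound $r$, so the differences converge too.

In case (b), suppose that $(\ell_q)$ gives a σ-independent sequence in (1) at levels $\alpha<\beta$. The $\ell_q$ are distinct, and the sets
$$\{\ell:w_p(k,\ell,z)-w_p(k',\ell,z)\ge\beta\},$$
indexed by $(k,k',z)$, cut out every subset of $\{\ell_1,\ell_2,\dots\}$. These sets are the sections of one semialgebraic set. Such sections form a class of finite Vapnik–Chervonenkis dimension (Laskowski (1992)), which is a contradiction. ∎

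**Proof of Proposition 2.** Apply measurable selection to the Borel set $\{(y,x):\mu_y(\{x\})>0\}$, extend the selection to $Y$, and modify it on a null set. This gives a Borel map $\xi:Y\to X$ with $\gamma=\mu\{x=\xi(y)\}>0$.

Let $(h_\ell)$ enumerate the continuous maps from $X=C$ to $\{-1,1\}$. Give one opponent the action set $\mathbb N$, give the others one action each, and put
$$u(k,\ell,x,y)=k\,h_\ell(x)\,1_{\{x=\xi(y)\}}.$$
Each family (1) has at most two members, so $u$ is tame. The fair coin always earns $0$. Every pure $f'$ is an $L^1(\mu)$-limit of functions $h_\ell$, so $\sup_\ell U(f',\ell)=\gamma$. Hence there is no $\varepsilon$-purification for $\varepsilon<\gamma$. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1 and Proposition 1(a).

For the second, take a pure $a$ with $D(f,a)<\varepsilon/3$. Since $K$ is separable, there are pure strategies $a_q$ with finite range that converge to $a$ pointwise. Let $E=C(L;\mathbb R^m)$, a separable Banach space, and define $d_q\in L^1(\mu;E)$ by
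$$d_q(x,y)=u(a_q(x),\cdot,x,y)-u(a(x),\cdot,x,y).$$
We have $\|d_q(\omega)\|_E\le2r(\omega)$. Also, $d_q(\omega)\to0$ pointwise on $L$, and hence weakly in $E$.

Every continuous linear functional on $L^1(\mu;E)$ is integration against a bounded, weak\* measurable $E^*$-valued function (Cembranos and Mendoza (1997), Section 1.5). By dominated convergence, $d_q\to0$ weakly in $L^1(\mu;E)$. By Mazur's theorem, some finite convex combination $\sum_qc_qd_q$ has norm less than $\varepsilon/3$.

The strategy $f''_x=\sum_qc_q\delta_{a_q(x)}$ satisfies $D(a,f'')<\varepsilon/3$ and is carried by a finite set $K'$. Apply Step 2 of subsection 6.4 to $f''$, with $\Gamma=X\times K'$ and error $\varepsilon/3$. After a change on a null set, the resulting pure strategy takes all its values in $K'$. ∎

**Remark.** Hosoya and Yu allow $X_j=[0,1]$ with a σ-algebra finer than the Borel one. For their payoffs, this case reduces to ours. View $u$ as a measurable map into the Polish space $C(K\times L;\mathbb R^m)$. There are countably generated sub-σ-algebras $\mathcal G_j$, containing the Borel sets, for which $u$ and $f$ remain measurable. Keeping $\mathcal G_i$ fixed, enlarge the others so that $y\mapsto\mu_y|_{\mathcal G_i}$ is measurable too.

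The generators of $\mathcal G_j$ define injections $X_j\to C$, through which $u$, $f$ and this kernel factor by the Doob–Dynkin lemma. The image prior is conditionally atomless for player $i$, and $D$ is unchanged when strategies are pulled back.

### 6.7 Proofs of Theorem 3 and Corollary 2

We purify the players one at a time, as Hosoya and Yu (2021) do. Put $\eta=\varepsilon/(2n)$, and suppose that $f_1',\dots,f_{i-1}'$ have been chosen. Let $H_i$ be the finite set of profiles $h$ with $h_q\in\{f_q,f_q'\}$ for $q<i$ and $h_q=f_q$ for $q\ge i$. We claim that some pure $f_i'$ satisfies, for all $h\in H_i$ and $j\ne i$,
$$\sup_{g_j}|U_j(f_i',g_j,h_{-ij})-U_j(f_i,g_j,h_{-ij})|<\eta,\tag{6}$$
$$\|U(f_i',h_{-i})-U(h)\|<\eta.\tag{7}$$

Apply Step 1 of subsection 6.4 to the laws of the pairs $(x_i,x_j)$, $j\ne i$, taking each $b_s$ large enough for all of them. For each $j\neq i$ and almost every $x_j$, the measure $\rho=\mu(\cdot\mid x_j)$ on $Z=X_{-j}$ then satisfies (3), where $x_i$ is listed as the first coordinate. Let $a$ represent $f_i$, and consider the candidates $f_i'(x_i)=a(x_i,\varphi^M_\theta(x_i))$.

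For (6), let $a_q$ represent $h_q$ for $q\ne i,j$. Fix $t_0\in C$, the signal $x_j$, and $t'=(t_q)_{q\ne i,j}\in C^{n-2}$. Put
$$F(t,k_j,x_{-j})=u_j\big(a(x_i,t),\,k_j,\,(a_q(x_q,t_q))_{q\ne i,j},\,x_j,x_{-j}\big),$$
$$v(t,k_j,x_{-j})=F(t,k_j,x_{-j})-F(t_0,k_j,x_{-j}).$$
By deviation-tameness and Lemma 1, Lemma 3 applies for almost every $x_j$, with $L=K_j$ and $R=2r(x_j,\cdot)$. The left side of (6) is at most the integral of $\operatorname{Err}_M(\theta)$ over $(x_j,t')$. By dominated convergence, the expectation of this integral tends to zero.

For (7), fix any $j\ne i$ and any $p$, and use the same $Z$ and $\rho$. Let $L$ be a single point, and let $v(t,x_{-j})$ be the integral of $u_p(a(x_i,t),\cdot,x_j,x_{-j})$ with respect to $\bigotimes_{q\ne i}h_{q,x_q}$. A family with one member has (S). So the expectation of the left side of (7) also tends to zero.

There are finitely many requirements. For large $M$, some $\theta$ satisfies them all, which proves the claim.

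Now let $h_q\in\{f_q,f_q'\}$ for all $q$. Pass from $f$ to $h$ by changing coordinates in increasing order. The change in coordinate $i$, if there is one, starts from a member of $H_i$. Summing (6) and (7) over these changes gives
$$\sup_{g_j}|U_j(g_j,h_{-j})-U_j(g_j,f_{-j})|\le\frac\varepsilon2,\qquad\|U(h)-U(f)\|\le\frac\varepsilon2 .$$
Therefore, for every $j$ and $g_j$,
$$U_j(g_j,h_{-j})\le U_j(g_j,f_{-j})+\frac\varepsilon2\le U_j(f)+\delta+\frac\varepsilon2\le U_j(h)+\delta+\varepsilon .$$
This proves Theorem 3.

For Corollary 2, the proofs of Proposition 1(a) and (b), with $k_j$ in the role of $\ell$ and $x_{-j}$ in the role of $x$, show that $u$ is deviation-tame. ∎
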